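\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sec}{\mathcal{S}}
\newcommand{\bn}[1]{\|#1\|_{\mathrm b}}
\DeclareMathOperator{\refi}{ref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nb}{nb}

\title{From bounds on shifted inverses to fast solvers:\\
block diagonal dominance and the matrix-vector complexity
of sectorial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that bounds on the norms of shifted inverses suffice for solving a
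linear system quickly. Let $A\in\C^{N\times N}$ satisfy $\|A\|_p\le1$,
$\|A^{-1}\|_p\le\kappa$ and $\|(A+\sigma I)^{-1}\|_p\le K/\sigma$ for all
$\sigma>0$, where $2\le p\le\infty$. Given these bounds, a randomized algorithm
solves $Ax=b$ in exact arithmetic with $N^{2/p}K^9\,2^{4\sqrt{\log_2\kappa}}$
products with $A$, up to logarithmic factors. For $p=\infty$, fixed $K$ and
$\kappa$ polynomial in $N$, the total cost is almost linear in the number of
nonzero entries. After block diagonal scaling, this applies to row block
diagonally dominant matrices, Hermitian or not, for any fixed block size and any
fixed submultiplicative norm. For algorithms that use only products with $A$ and
$A^*$, we prove that the exponent $2/p$ is optimal when $K$ is a large enough
constant and $\kappa$ a large enough power of $N$. For $p=\infty$, every fixed
$K>1$ and $\kappa$ a fixed power of $N$, the optimal number of products is
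$2^{\Theta(\sqrt{\log\kappa})}$.
\end{abstract}

\section{Introduction}\label{s:intro}

A main reason for studying the decay of the entries of an inverse is the hope
for cheap algorithms: when most entries are negligible, one can compute with the
remaining ones; see, e.g., \cite{BenRaz07,DemMosSmi84} and the survey
\cite{Ben16}. Diagonally dominant matrices are the model case. Nabben
\cite{Nab99} bounded their inverses in the scalar tridiagonal setting, and
Echeverr\'ia, Liesen and Nabben \cite{ELN18} extended these bounds to block
tridiagonal matrices that are dominant with respect to an arbitrary
submultiplicative norm. However, the decay rates can approach one as the
condition number grows, and for a general sparsity pattern the inverse need not
have a small set of dominant entries. Truncating the inverse then gives no fast
method.

Solvers of nearly linear cost that tolerate ill-conditioning are known for real
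diagonally dominant matrices \cite{SpiTen14,CKKPPRS18}, for $M$-matrices
\cite{AJSS19}, and for Hermitian positive semidefinite matrices that are block
diagonally dominant in the spectral norm \cite{KLPSS16}. They read the entries
of the matrix, and they rest on the sparsification of a graph with respect to a
quadratic energy. In contrast, if only the $2$-norm condition number $\kappa$ is
known, then any method based on matrix-vector products needs, in large
dimensions, on the order of $\kappa$ products in the worst case, and
$\sqrt\kappa$ for positive definite matrices \cite{DEM26}.

Our main goal is to show that neither a graph nor an energy is needed for a fast
solver. The bound $\|(A+\sigma I)^{-1}\|_\infty\le K/\sigma$, $\sigma>0$, is
enough. It requires no symmetry, sign pattern or dominance, and it says nothing
about the location of the large entries of the inverse. If $K$ is fixed and the
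$\infty$-norm condition number $\kappa$ is polynomial in the dimension $N$, with
known bounds, then our randomized algorithm uses $N^{o(1)}$ products with $A$
and $N^{1+o(1)}$ further operations. In particular, we obtain a solver of almost
linear cost for polynomially conditioned block diagonally dominant matrices in
the sense of \cite{ELN18}, for any fixed norm and block size. Under the
analogous assumptions in the $p$-norm, $p\ge2$, we need $N^{2/p+o(1)}$ products
(Section~\ref{s:upper}). We then prove lower bounds for algorithms that use only
products with $A$ and $A^*$. The exponent $2/p$ is optimal for a large enough
constant $K$ and a large enough polynomial $\kappa$. For $p=\infty$, fixed $K>1$
and $\kappa$ a fixed power of $N$, the optimal number of products lies between
$2^{(1-o(1))\sqrt{\log\kappa}}$ and $2^{(4+o(1))\sqrt{\log\kappa}}$
(Section~\ref{s:lower}).

Throughout, $N\ge2$, $\log$ is the logarithm to base two, and the constants in
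$O(\cdot)$ are absolute. We work in exact arithmetic. An \emph{operation} is an
arithmetic operation, a comparison, a memory access, or the drawing of a random
integer. Scalars that depend only on the parameters of an algorithm are regarded
as given.

\section{Fast solvers from bounds on shifted inverses}\label{s:upper}

We first define the matrices to which our algorithm applies. The terminology
comes from the theory of operator semigroups; see, e.g., \cite{Haa06}.

\begin{definition}\label{def:sec}
Let $1\le p\le\infty$ and $K\ge1$. A matrix $A\in\C^{N\times N}$ is called
\emph{$K$-sectorial} (with respect to the $p$-norm) when $A_\sigma=A+\sigma I$
is nonsingular and
\begin{equation}\label{eq:sec}
\|A_\sigma^{-1}\|_p\le K/\sigma,\quad\text{for all $\sigma>0$.}
\end{equation}
For $\kappa\ge2$ we denote by $\Sec_p(N,K,\kappa)$ the set of nonsingular
$K$-sectorial matrices with $\|A\|_p\le1$ and $\|A^{-1}\|_p\le\kappa$.
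\end{definition}

Condition \eqref{eq:sec} is invariant under multiplication of $A$ by a positive
number, so $\|A\|_p\le1$ is only a normalization. For $K=1$ and $p=\infty$ the
condition is equivalent to row diagonal dominance in the form
$\operatorname{Re}a_{ii}\ge\sum_{j\ne i}|a_{ij}|$, and for $K=1$ and $p=2$ it
says that $A+A^*$ is positive semidefinite. Moreover, the expansion
$(I-J+\sigma I)^{-1}=\sum_{i\ge0}(1+\sigma)^{-i-1}J^i$ shows that
\begin{equation}\label{eq:power}
\text{$I-J$ is $K$-sectorial whenever $\|J^i\|_p\le K$ for all $i\ge0$.}
\end{equation}
Thus every stable stationary iteration gives a sectorial matrix.

Now let $A=[A_{ij}]$ with $A_{ij}\in\C^{m\times m}$ for $i,j=1,\dots,n$, where
$n\ge2$, and let $\|\cdot\|$ be a submultiplicative norm on $\C^{m\times m}$.
Following \cite{BEHLS17,ELN18}, we call $A$ \emph{row block diagonally dominant}
when $D=\diag(A_{11},\dots,A_{nn})$ is nonsingular and
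\begin{equation}\label{eq:bdd}
\sum_{j\ne i}\|A_{ii}^{-1}A_{ij}\|\le1,\quad\text{for $i=1,\dots,n$.}
\end{equation}
This condition is implied by the classical one of Feingold and Varga
\cite{FeiVar62}. For a vector $x$ with blocks $x_i\in\C^m$ we put
$\bn{x}=\max_i\|x_ie_1^T\|$, and we use the same symbol for the induced matrix
norm.

\begin{lemma}\label{lem:bdd}
There is a nonsingular $C\in\C^{m\times m}$, depending only on $\|\cdot\|$, with
\begin{equation}\label{eq:auerbach}
\|x\|_\infty\le\bn{(I\otimes C)x}\le m\|x\|_\infty,\quad\text{for all $x$.}
\end{equation}
If $A$ is row block diagonally dominant, then
$\widehat A=(I\otimes C^{-1})D^{-1}A(I\otimes C)$ is $m$-sectorial with respect
to the $\infty$-norm, and $\|\widehat A\|_\infty\le2m$.
\end{lemma}

\begin{proof}
By Auerbach's lemma, the space $\C^m$ with the norm $v\mapsto\|ve_1^T\|$ has a
basis of unit vectors whose coordinate functionals have norm one. Taking these
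vectors as the columns of $C$ gives \eqref{eq:auerbach}. Hence
$\|(I\otimes C^{-1})M(I\otimes C)\|_\infty\le m\bn{M}$ for every matrix $M$.
By submultiplicativity and \eqref{eq:bdd}, the matrix $J=I-D^{-1}A$ satisfies
$\bn{J}\le1$. The assertions follow by taking $M=J^i$, together with
\eqref{eq:power}, and $M=I-J$.
\end{proof}

For the induced $p$-norms and for all unitarily invariant norms, $C$ can be
taken to be a multiple of the identity.

We now fix $2\le p\le\infty$ and construct the solver. Its first ingredient
finds the large entries of a vector from a few linear measurements. This is a
version of the CountSketch algorithm \cite{CCF02}, combined with bit tests as in
\cite{CorMut05}. We include a proof of the form that we need.

\begin{lemma}\label{lem:heavy}
Let $1\le t\le2N$ be an integer and $0<\beta\le1/2$. There is a random matrix
$\Omega$ with $N$ rows and $t\log^{O(1)}(N/\beta)$ columns, generated with
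$O(1)$ operations per entry, with the following property. Given $\tau>0$ and
$v\Omega$, where $v\in\C^{1\times N}$ is fixed, one can compute in
$t\log^{O(1)}(N/\beta)$ operations a row vector $h$ with at most $t$ nonzero
entries. If
\begin{equation}\label{eq:tail}
\sum_{j=1}^N\min\{|v_j|,\tau\}^2\le t\tau^2,
\end{equation}
then with probability at least $1-\beta$,
\begin{equation}\label{eq:heavy}
|v_j-h_j|\le5\min\{|v_j|,\tau\},\quad\text{for $j=1,\dots,N$.}
\end{equation}
\end{lemma}

\begin{proof}
Label the indices by distinct strings of $L=\lceil\log N\rceil$ bits. In one
\emph{round}, each index $j$ independently receives a random sign $\zeta_j$ and
is placed into one of $B=8(L+2)t$ buckets, chosen uniformly. For each bucket we
record the sum of the $\zeta_jv_j$ over the bucket and, for each of the $L$ bit
positions, the same sum restricted to the indices that have a one in that
position. Each recorded sum corresponds to a column of $\Omega$.

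Call a round \emph{good} for $j$ if, in each of the $L+1$ sums of the bucket of
$j$, the total contribution of the indices $i\ne j$ has modulus at most $\tau$.
By \eqref{eq:tail}, at most $t$ indices satisfy $|v_i|>\tau$. The probability
that one of them, other than $j$, shares the bucket of $j$ is at most $t/B$. The
remaining indices $i\neq j$ contribute to each sum a random variable with second
moment at most $t\tau^2/B$. By Chebyshev's inequality, the round fails to be
good for $j$ with probability at most $(L+2)t/B=1/8$. We use
$O(\log(N/\beta))$ independent rounds. Then, with probability at least
$1-\beta$, more than half of the rounds are good for each $j$. Assume that this
event occurs.

From each bucket of each round we read off a \emph{candidate} label, which has a
one exactly in the positions whose sums exceed $\tau$ in modulus. Strings that
label no index are discarded. Every $j$ with $|v_j|>2\tau$ is a candidate. For a
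candidate $j$, each round gives an estimate of $v_j$, namely $\zeta_j$ times the
full sum of its bucket. Taking medians of the real and of the imaginary parts
gives $\widehat v_j$ with $|\widehat v_j-v_j|\le\sqrt2\,\tau$. We set
$h_j=\widehat v_j$ if $j$ is a candidate and $|\widehat v_j|\ge3\tau$, and
$h_j=0$ otherwise.

If $h_j\ne0$, then $|v_j|>\tau$ and the error is at most $\sqrt2\,\tau$. If
$h_j=0$, then the error is $|v_j|\le5\tau$. This proves \eqref{eq:heavy}, and it
shows that $h$ has at most $t$ nonzero entries. Whenever the procedure produces
more, we return $h=0$. Each candidate requires one look-up per round, which
gives the operation count.
\end{proof}

A matrix of norm one need not be close in norm to any sparse matrix. We
therefore ask for less: a random sparse matrix that is accurate on any
\emph{one} vector.

\begin{definition}\label{def:small}
A random matrix $E$ is called \emph{$(\rho,\beta)$-small} when, for each fixed
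vector $x$, the inequality $\|Ex\|_p\le\rho\|x\|_p$ holds with probability at
least $1-\beta$.
\end{definition}

If $E_1$ and $E_2$ are independent and $E_i$ is $(\rho_i,\beta_i)$-small, then
$E_2E_1$ is $(\rho_1\rho_2,\beta_1+\beta_2)$-small. This follows by conditioning
on $E_1$.

Matrices that are nearly sparse, or that have nearly sparse factors, have been
recovered from products in \cite{ParNak23,SchOwh21}. The next result assumes
only a bound on the norm. Its proof uses the nested subsampling of Indyk and
Woodruff \cite{IndWoo05} in the telescoping form of Braverman and Ostrovsky
\cite{BraOst10}.

\begin{lemma}\label{lem:sample}
For $0<\rho,\beta\le1/2$ there is a number
\begin{equation}\label{eq:s}
s=N^{2/p}\rho^{-2}\log^{O(1)}(N/\beta)
\end{equation}
with the following property. If $R\in\C^{N\times N}$ and $\|R\|_p\le1$, then
with at most $s$ products with $R$ and $O(Ns)$ operations one can generate a
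random matrix $S$ with at most $s$ nonzero entries per row such that $R-S$ is
$(\rho,\beta)$-small.
\end{lemma}

\begin{proof}
Let $1/p+1/q=1$, so that $1\le q\le2$. Each row $a$ of $R$ satisfies
$\|a\|_q\le1$. Put
\[
L_0=\lceil\log N\rceil,\qquad \mu=4\ln(8NL_0/\beta),\qquad
t=\lceil50L_0^2\,\mu\,N^{2/p}\rho^{-2}\rceil.
\]
If $t\ge N$, we compute $S=R$ column by column. Otherwise let
$L=\lceil\log(N/t)\rceil\le L_0$, and let $\Xi_0,\dots,\Xi_{L-1}$ be diagonal
matrices of independent random signs. Define
\[
I_0=\{1,\dots,N\},\qquad I_{i+1}=\{j\in I_i:(\Xi_i)_{jj}=-1\},
\]
and let $P_i$ be the coordinate projection onto $I_i$. Since
$P_i\Xi_i=P_i-2P_{i+1}$, every row satisfies
\begin{equation}\label{eq:telescope}
a=\sum_{i=0}^{L-1}2^i\,aP_i\,\Xi_i+2^L\,aP_L.
\end{equation}

For each $i<L$ we draw an independent matrix $\Omega_i$ from
Lemma~\ref{lem:heavy}, with $2t$ and $e^{-\mu/4}$ in place of $t$ and $\beta$.
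The product $RP_i\Omega_i$ contains the measurements of $aP_i$ for all rows $a$
at once. Decoding them with the threshold $\tau_i=(2^it)^{-1/q}$ gives a vector
$h^{(i)}$ for each row. We also compute the columns of $R$ with indices in
$I_L$, unless $|I_L|>2t$, in which case we return $S=0$. The row of $S$ that
corresponds to $a$ is
\[
\widetilde a=\sum_{i=0}^{L-1}2^i\,h^{(i)}\Xi_i+2^L\,aP_L.
\]
The cost and the sparsity are as claimed.

To bound the error, fix a row $a$, a vector $x$ with $\|x\|_p\le1$, and a level
$i<L$. The numbers $w_j=\min\{|a_j|,\tau_i\}$ satisfy
\begin{equation}\label{eq:w}
w_j^2\le\tau_i^{2-q}|a_j|^q\quad\text{and}\quad w_j^2\le\tau_i^q|a_j|^{2-q},
\end{equation}
where $0^0=1$. The indices belong to $I_i$ independently with probability
$2^{-i}$. We use Chernoff's bound in the following form: a sum of independent
random variables in $[0,1]$ whose expectation is at most $u$ exceeds $2u$ with
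probability at most $e^{-u/3}$.

By the first inequality in \eqref{eq:w}, the sum
$\sum_{j\in I_i}w_j^2/\tau_i^2$ has expectation at most $2^{-i}\tau_i^{-q}=t$.
Hence $aP_i$ satisfies \eqref{eq:tail}, with $2t$ in place of $t$, except with
probability $e^{-t/3}$. Then \eqref{eq:heavy} holds for $aP_i$ and $h^{(i)}$,
except with probability $e^{-\mu/4}$.

Next consider $V=4^i\sum_{j\in I_i}w_j^2|x_j|^2$. Since $(2-q)/q+2/p=1$, the
second inequality in \eqref{eq:w} and H\"older's inequality give
\[
\E V\le2^i\tau_i^q\sum_{j=1}^N|a_j|^{2-q}|x_j|^2\le\frac1t.
\]
Because $2^it<N$, each term of $V$ is at most
\[
4^i\tau_i^2=\frac{(2^it)^{2/p}}{t^2}\le\frac{N^{2/p}}{t^2}\le\frac1{\mu t}.
\]
Chernoff's bound for $\mu tV$ shows that $V\le2/t$, except with probability
$e^{-\mu/3}$.

On these events the numbers $c_j=2^i(aP_i-h^{(i)})_jx_j$ satisfy
$\sum_j|c_j|^2\le25V\le50/t$. The events and the numbers $c_j$ are determined by
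$\Xi_0,\dots,\Xi_{i-1}$ and $\Omega_i$, so they are independent of $\Xi_i$.
Hoeffding's inequality for the real and imaginary parts therefore yields
\[
|2^i(aP_i-h^{(i)})\Xi_ix|\le\sqrt{50\mu/t},
\]
except with probability $4e^{-\mu/4}$. Finally, $\E|I_L|\le t$, so $|I_L|\le2t$
except with probability $e^{-t/3}$.

Since $t\ge\mu$, the exceptional probabilities for all levels add up to at most
$8L_0e^{-\mu/4}=\beta/N$. Outside the exceptional events, \eqref{eq:telescope}
gives $|(a-\widetilde a)x|\le L\sqrt{50\mu/t}\le\rho N^{-1/p}$. A union bound
over the $N$ rows shows that $\|(R-S)x\|_p\le\rho$ with probability at least
$1-\beta$.
\end{proof}

We will combine such sparse matrices by iterative refinement. We call $X$ an
\emph{$\varepsilon$-inverse} of $B$ if $\|I-XB\|_p\le\varepsilon$. For matrices
$X_1,\dots,X_r$, let $X=\refi_B(X_1,\dots,X_r)$ be the linear map
$b\mapsto x_r$ defined by $x_0=0$ and $x_i=x_{i-1}+X_i(b-Bx_{i-1})$. Then
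\begin{equation}\label{eq:refine}
I-XB=(I-X_rB)\cdots(I-X_1B).
\end{equation}
Such maps are stored as procedures and never formed as matrices.

Let $k\ge2$ and $0<\beta\le1/2$ be parameters. We set
\begin{equation}\label{eq:param}
\rho=(14kK^2)^{-2},\quad g=\lceil\log(1/\rho)\rceil,\quad
r=\lceil\log(4N)\rceil,\quad c_j=r(g+4)2^j,
\end{equation}
and take $s$ from \eqref{eq:s}. We measure costs in \emph{units}, where one unit
consists of one product with $A$ and a sufficiently large absolute constant
times $Ns$ operations.

The next lemma is the central step. It improves a $1/2$-inverse to a
$1/4$-inverse \emph{without increasing the bound on the cost of applying it}.
The new inverse has the recursive shape of a multigrid W-cycle, with shifts in
the role of the grids.

\begin{lemma}\label{lem:cycle}
Let $A\in\Sec_p(N,K,\kappa)$, and let $4=\sigma_0>\sigma_1>\dots>\sigma_\ell>0$
with $\ell\ge1$ and $\sigma_{j-1}\le k\sigma_j$. Suppose that for
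$j=1,\dots,\ell$ we are given a $1/2$-inverse $X_j$ of $A_{\sigma_j}$ that can
be applied in $c_j$ units. Then in $O(\ell rgs\,c_\ell)$ units one can construct
a random matrix $X$ that can be applied in $c_\ell$ units, and that is a
$1/4$-inverse of $A_{\sigma_\ell}$ with probability at least
$1-Nr2^{\ell+1}\beta$.
\end{lemma}

\begin{proof}
Let $M_j=A_{\sigma_j}^{-1}A_{\sigma_{j-1}}$. The identities
\[
M_j=I+(\sigma_{j-1}-\sigma_j)A_{\sigma_j}^{-1},\qquad
M_j^{-1}=I-(\sigma_{j-1}-\sigma_j)A_{\sigma_{j-1}}^{-1}
\]
and \eqref{eq:sec} give
\begin{equation}\label{eq:M}
\|M_j\|_p\le kK\quad\text{and}\quad\|M_j^{-1}\|_p\le2K.
\end{equation}
By \eqref{eq:refine}, $g$ refinement steps with $X_j$ give a $\rho$-inverse
$Y_j$ of $A_{\sigma_j}$. The matrix $\widehat M_j=Y_jA_{\sigma_{j-1}}$ satisfies
$M_j-\widehat M_j=(I-Y_jA_{\sigma_j})M_j$. Thus
$\|M_j-\widehat M_j\|_p\le kK\rho$ and $\|\widehat M_j\|_p\le2kK$. We apply
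Lemma~\ref{lem:sample} to $\widehat M_j/(2kK)$ and multiply the result by $2kK$.
This gives a sparse matrix $S$ such that
\begin{equation}\label{eq:S}
\text{$M_j-S$ is $(3kK\rho,\beta)$-small.}
\end{equation}
We call $S$ a \emph{sample of level $j$}. Generating it takes $O(sgc_j)$ units,
and applying it takes at most one unit. The given $X_j$ are fixed matrices, so
samples generated with fresh random choices are independent.

Let $Z_0$ consist of $g$ refinement steps for $A_{\sigma_0}$ with the matrix
$I/4$. For $j\ge1$ let
\[
Z_j=\refi_{A_{\sigma_j}}(SZ,\,S'Z'),
\]
where $S,S'$ are samples of level $j$, the matrices $Z,Z'$ are copies of
$Z_{j-1}$, and all four are independent. We claim that
\begin{equation}\label{eq:claim}
\text{$I-Z_jA_{\sigma_j}$ is $(\rho,\beta_j)$-small, where
$\beta_j=(2^{j+1}-2)\beta$.}
\end{equation}
For $j=0$ this holds since $\|I-A_{\sigma_0}/4\|_p\le1/4$. Suppose that it holds
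for $j-1$, and put $F=I-ZA_{\sigma_{j-1}}$. From
$A_{\sigma_j}=A_{\sigma_{j-1}}M_j^{-1}$ we obtain
\[
I-SZA_{\sigma_j}=\big((M_j-S)(I-F)+M_jF\big)M_j^{-1}.
\]
Fix $x$ and let $y=M_j^{-1}x$. With probability at least $1-\beta_{j-1}$ we have
$\|Fy\|_p\le\rho\|y\|_p$, and then $\|(I-F)y\|_p\le2\|y\|_p$. The vector
$(I-F)y$ is independent of $S$. Hence \eqref{eq:M} and \eqref{eq:S} show that,
with probability at least $1-\beta_{j-1}-\beta$,
\[
\|(I-SZA_{\sigma_j})x\|_p\le(6kK\rho+kK\rho)\,2K\|x\|_p=\sqrt\rho\,\|x\|_p.
\]
By \eqref{eq:refine}, $I-Z_jA_{\sigma_j}$ is the product of two independent
matrices of this kind. This proves \eqref{eq:claim}, since
$\beta_j=2(\beta_{j-1}+\beta)$.

Let $X$ be obtained by refinement for $A_{\sigma_\ell}$ with $r$ independent
copies of $Z_\ell$. Then $E=I-XA_{\sigma_\ell}$ is $(\rho^r,r\beta_\ell)$-small.
With probability at least $1-Nr\beta_\ell$, all $N$ columns of $E$ have $p$-norm
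at most $\rho^r$, and then $\|E\|_p\le N\rho^r\le1/4$.

It remains to count units. The matrices $X_j$ are used for generating the
samples, but not for applying $X$. The cost $z_j$ of applying $Z_j$ satisfies
$z_0\le g$ and $z_j\le2(z_{j-1}+2)$, so $z_j\le(g+4)2^j-4$. Thus applying $X$
takes at most $r(z_\ell+1)\le c_\ell$ units. Since $X$ contains $r2^{\ell-j+1}$
samples of level $j$, its construction takes
$\sum_{j=1}^\ell r2^{\ell-j+1}O(sgc_j)=O(\ell rgs\,c_\ell)$ units.
\end{proof}

We can now prove our main result by decreasing the shift gradually. Decreasing
shifts were used for Laplacians and $M$-matrices in \cite{CKPPSV16,AJSS19}, and
the refinement of Monte Carlo estimates goes back to Halton \cite{Hal62}. A
square-root balance between the depth of a recursion and the progress per level
also appears in \cite{SakZho99,CKPPRSV17}.

\begin{theorem}\label{thm:main}
Let $2\le p\le\infty$, $K\ge1$, $\kappa\ge2$ and $0<\delta\le1/2$ be given, and
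let $\mathcal L$ stand for $\log^{O(1)}(NK\kappa/\delta)$. There is a randomized
algorithm that accesses $A\in\Sec_p(N,K,\kappa)$ only through products
$v\mapsto Av$, and constructs a linear map $X$ such that
\[
\|I-XA\|_p\le1/2
\]
with probability at least $1-\delta$. The construction takes at most
\[
N^{2/p}K^9\,2^{4\sqrt{\log\kappa}}\,\mathcal L\ \text{ products}
\quad\text{and}\quad
N^{1+4/p}K^{17}\,2^{6\sqrt{\log\kappa}}\,\mathcal L\ \text{ operations,}
\]
and each application of $X$ takes at most
\[
2^{2\sqrt{\log\kappa}}\,\mathcal L\ \text{ products}\quad\text{and}\quad
N^{1+2/p}K^{8}\,2^{4\sqrt{\log\kappa}}\,\mathcal L\ \text{ operations.}
\]
If the construction succeeds, then for every $b$ and $0<\varepsilon\le1/2$,
$\lceil\log(1/\varepsilon)\rceil$ refinement steps with $X$ give a vector
$\widehat x$ with $\|\widehat x-A^{-1}b\|_p\le\varepsilon\|A^{-1}b\|_p$.
\end{theorem}

\begin{proof}
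We may round $K$ up to an integer. Put
\[
\Lambda=\lceil\log(32\kappa)\rceil,\quad h=\lceil\sqrt\Lambda/2\rceil,\quad
k=2^h,\quad H=4Kh,\quad i_*=4K\Lambda,\quad\ell(i)=\lceil i/H\rceil.
\]
Then $\ell_*=\ell(i_*)\le2\sqrt\Lambda+1$. We use the parameters
\eqref{eq:param} with $\beta=\delta/(i_*Nr2^{\ell_*+1})$, and the shifts
\[
\theta_i=4\cdot2^{-i/(4K)},\quad\text{for $i=0,\dots,i_*$.}
\]
The shift decreases by the factor $k$ in $H$ steps, and
$\theta_{i-1}-\theta_i\le\theta_{i-1}/(5K)$.

We construct, for $i=0,\dots,i_*$, a $1/4$-inverse $X^{(i)}$ of $A_{\theta_i}$
that can be applied in $c_{\ell(i)}$ units. We start with $X^{(0)}=I/4$. Suppose
that $X^{(0)},\dots,X^{(i-1)}$ have been constructed successfully, and condition
on them. By \eqref{eq:sec} we have
$\|X^{(i-1)}\|_p\le\frac54\|A_{\theta_{i-1}}^{-1}\|_p\le5K/(4\theta_{i-1})$, and
hence
\[
\|I-X^{(i-1)}A_{\theta_i}\|_p
\le\frac14+(\theta_{i-1}-\theta_i)\|X^{(i-1)}\|_p\le\frac12.
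\]
With $\ell=\ell(i)$ we have $(\ell-1)H<i\le\ell H$. Therefore
Lemma~\ref{lem:cycle} applies to
\[
\sigma_j=\theta_{jH},\ \ X_j=X^{(jH)}\quad\text{for $j<\ell$},\qquad
\sigma_\ell=\theta_i,\ \ X_\ell=X^{(i-1)}.
\]
Using fresh random choices, it produces $X^{(i)}$ with conditional failure
probability at most $\delta/i_*$. Thus all steps succeed with probability at
least $1-\delta$.

Let $X=X^{(i_*)}$ and $\theta=\theta_{i_*}\le1/(8\kappa)$. The Neumann series
gives $\|A_\theta^{-1}\|_p\le8\kappa/7$, so that
\[
\|I-XA\|_p\le\frac14+\theta\cdot\frac54\cdot\frac{8\kappa}7<\frac12.
\]
The statement about $\widehat x$ follows from \eqref{eq:refine}.

Both $k^4$ and $2^{\ell_*}$ are $O(2^{2\sqrt{\log\kappa}})$. By \eqref{eq:s} and
\eqref{eq:param},
\[
s\le N^{2/p}K^8\,2^{2\sqrt{\log\kappa}}\,\mathcal L\quad\text{and}\quad
c_{\ell_*}\le2^{2\sqrt{\log\kappa}}\,\mathcal L.
\]
The construction takes $O(i_*\ell_*rgs\,c_{\ell_*})$ units, and an application
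takes $c_{\ell_*}$ units. These counts hold whether or not the steps succeed.
Since a unit is one product and $O(Ns)$ operations, the stated bounds follow.
\end{proof}

For $1\le p<2$ one can apply the theorem to $A^*$ and the conjugate exponent.
The adjoint of $\refi_B(X_1,\dots,X_r)$ is $\refi_{B^*}(X_r^*,\dots,X_1^*)$, so
$X^*$ can be applied at the same cost as $X$, and $\|I-AX^*\|_p\le1/2$. This
variant uses products with both $A$ and $A^*$, and it controls the residual
instead of the error.

For $p=\infty$ the number of products depends on the dimension only through
logarithms. Together with Lemma~\ref{lem:bdd} this gives the following result.

\begin{corollary}\label{cor:bdd}
Let $\|\cdot\|$ be any submultiplicative norm on $\C^{m\times m}$, and let a
matrix $C$ as in Lemma~\ref{lem:bdd} be given. Let $A$ be nonsingular and row
block diagonally dominant with $\nb(A)$ nonzero blocks, and suppose that a bound
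$\kappa\ge\max\{2,\bn{A^{-1}D}\}$ is known. Then for
$0<\varepsilon,\delta\le1/2$ and any $b$, one can compute in
\[
O\Big(\nb(A)\,m^{O(1)}\,2^{6\sqrt{\log\kappa}}\,
\log^{O(1)}(n\kappa/\delta)\,\log(1/\varepsilon)\Big)
\]
operations a vector $\widehat x$ that satisfies
$\bn{\widehat x-A^{-1}b}\le\varepsilon\bn{A^{-1}b}$ with probability at least
$1-\delta$. If the sums in \eqref{eq:bdd} are at most $1-\gamma$ with
$\gamma>0$, then one can take $\kappa=2/\gamma$.
\end{corollary}

\begin{proof}
The matrix $\widehat A$ of Lemma~\ref{lem:bdd} can be formed in $O(\nb(A)m^3)$
operations and applied in $O(\nb(A)m^2)$ operations. By \eqref{eq:auerbach} we
have $\|\widehat A^{-1}\|_\infty\le m\kappa$, and hence
$\widehat A/(2m)\in\Sec_\infty(nm,m,2m^2\kappa)$. We solve the transformed
system to relative error $\varepsilon/m$ by Theorem~\ref{thm:main}, and use
\eqref{eq:auerbach} again. The last assertion follows from
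$\bn{I-D^{-1}A}\le1-\gamma$ and the Neumann series.
\end{proof}

For fixed $m$ and $\kappa\le n^{O(1)}$, the cost is
$\nb(A)^{1+o(1)}\log(1/\varepsilon)$ with failure probability $1/n$. The
corollary also applies to $A-zI$ for an arbitrary block matrix $A$, when $z$
lies outside the eigenvalue inclusion sets of \cite[Section~3]{ELN18} and the
spectra of the diagonal blocks.

On the classes treated in \cite{SpiTen14,CKKPPRS18,KLPSS16}, the solvers given
there are asymptotically faster than ours, since their overhead is
polylogarithmic. What Theorem~\ref{thm:main} adds is a much larger class of
matrices, and that no access to the entries is needed. Its constants are large,
and we make no claim about finite precision arithmetic. We close the section
with two examples in which block diagonal dominance is not required.

\begin{example}\label{ex:stein}
Consider the coupled Stein equations
\[
X_i-\sum_{j=1}^nF_{ij}^*X_jF_{ij}=B_i,\quad\text{for $i=1,\dots,n$,}
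\]
with $d\times d$ matrices and $\|\sum_jF_{ij}^*F_{ij}\|_2\le1-\gamma$, where
$\gamma>0$. Write the system as $(I-J)X=B$. The sum in the $i$th equation equals
$F_i^*\diag(X_1,\dots,X_n)F_i$, where $F_i$ is the block column of the $F_{ij}$.
Hence $J$ has norm at most $1-\gamma$ with respect to $\max_i\|X_i\|_2$. This
norm lies between the largest modulus of an entry and $d$ times that modulus. By
\eqref{eq:power},
\[
(I-J)/(2d)\in\Sec_\infty(nd^2,\,d,\,2d^2/\gamma).
\]
For fixed $d$ and $1/\gamma\le n^{O(1)}$, the cost of solving the system is
therefore almost linear in $n$ plus the number of nonzero $F_{ij}$.

Condition \eqref{eq:bdd} can fail here for every norm. Let the only nonzero
coefficients of the first equation be $F_{12}=\sqrt{1-\gamma}\,e_1e_1^T$ and
$F_{13}=\sqrt{1-\gamma}\,e_2e_2^T$. The two corresponding blocks of $J$ have
spectral radius $1-\gamma$, so the first sum in \eqref{eq:bdd} is at least
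$2(1-\gamma)$.
\end{example}

\begin{example}\label{ex:localized}
Let $H=V\diag(\lambda_1,\dots,\lambda_N)V^*$ be Hermitian and nonsingular, with
$V$ unitary. The matrix $H$ may be indefinite. Since
$|\sigma/(\mathrm i\lambda_j+\sigma)|\le1$, we have
$|\sigma(\mathrm iH+\sigma I)^{-1}|\le|V|\,|V|^T$ entrywise. Thus $\mathrm iH$
is $K$-sectorial in the $\infty$-norm with $K=\|\,|V|\,|V|^T\|_\infty$, which
measures the localization of the eigenvectors. If $K\le N^{o(1)}$ and the
condition number is polynomial in $N$, with known bounds, then
Theorem~\ref{thm:main} solves $Hx=b$ with $N^{o(1)}\log(1/\varepsilon)$
products. One need not know where the eigenvectors are localized.
\end{example}

\section{Lower bounds for the number of products}\label{s:lower}

In this section we show that each of the three factors in the bound
$N^{2/p}K^9\,2^{4\sqrt{\log\kappa}}$ has a counterpart in a lower bound. We
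consider randomized algorithms that access $A$ through adaptively chosen
products with $A$ or $A^*$, and that may perform arbitrary measurable
computations at no cost. Let $T_p(N,K,\kappa)$ be the least number of products
with which such an algorithm finds, for every $A\in\Sec_p(N,K,\kappa)$ and every
$b$, with probability at least $2/3$, a vector $\widehat x$ with
\begin{equation}\label{eq:task}
\|\widehat x-A^{-1}b\|_p\le\kappa^{-2}\|A^{-1}b\|_p.
\end{equation}
Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:upper}
T_p(N,K,\kappa)\le N^{2/p}K^9\,2^{4\sqrt{\log\kappa}}\log^{O(1)}(NK\kappa),
\quad\text{for $2\le p\le\infty$.}
\end{equation}

We begin with the dependence on $\kappa$. Let $\nu(i)$ be the exponent of the
largest power of two that divides $i\ge1$, and let $\omega(i)$ be the number of
ones in the binary expansion of $i\ge0$. Legendre's formula says that
\begin{equation}\label{eq:legendre}
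\sum_{u=1}^i(1-\nu(u))=\omega(i).
\end{equation}
For $n=2^\ell$, $0<\eta\le1$ and unitary $Q_2,\dots,Q_n\in\C^{m\times m}$,
consider the block bidiagonal matrix
\begin{equation}\label{eq:bidiag}
A=\begin{bmatrix}
\eta^{\nu(1)}I&&&\\
-\eta Q_2&\eta^{\nu(2)}I&&\\
&\ddots&\ddots&\\
&&-\eta Q_n&\eta^{\nu(n)}I
\end{bmatrix}.
\end{equation}
The small diagonal blocks compensate for the damping by $\eta$ along the whole
chain. Nevertheless, the following bound shows that $A$ is sectorial with a
constant close to one when $\eta$ is small.

\begin{lemma}\label{lem:bidiag}
If $A$ is as in \eqref{eq:bidiag}, then
\[
\|(A+\sigma I)^{-1}\|_\infty\le
\frac{1+\sqrt m\,\big((1+\eta)^{2\ell}-1\big)}{\eta^\ell+\sigma},
\quad\text{for all $\sigma\ge0$.}
\]
\end{lemma}

\begin{proof}
The inverse $[Z_{ij}]$ is block lower triangular with
\[
Z_{ij}=\eta^{i-j}\prod_{u=j}^i(\eta^{\nu(u)}+\sigma)^{-1}\;Q_i\cdots Q_{j+1},
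\quad\text{for $j\le i$.}
\]
Between two positive integers with the same value of $\nu$ there is one with a
larger value. Hence $\nu$ attains its maximum on $\{j,\dots,i\}$ at a unique
point $c$, and $\nu(u)=\nu(|u-c|)$ for all other $u$ in this set. We drop
$\sigma$ from all factors with $u\ne c$, and apply \eqref{eq:legendre} on both
sides of $c$. Since $\nu(c)\le\ell$, this gives
\[
\|Z_{ij}\|_2\le\frac{\eta^{\omega(i-c)+\omega(c-j)}}{\eta^\ell+\sigma}.
\]
For fixed $i$, different $j<i$ give different nonzero pairs
$(i-c,c-j)\in\{0,\dots,n-1\}^2$. Moreover,
$\sum_{u=0}^{n-1}\eta^{\omega(u)}=(1+\eta)^\ell$. Therefore
\[
\sum_{j<i}\|Z_{ij}\|_2\le\frac{(1+\eta)^{2\ell}-1}{\eta^\ell+\sigma}.
\]
The result follows from $\|Z_{ij}\|_\infty\le\sqrt m\,\|Z_{ij}\|_2$ and
$\|Z_{ii}\|_\infty\le1/(\eta^\ell+\sigma)$.
\end{proof}

When the $Q_i$ are random, each product advances an algorithm by only one block
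along the chain. Random rotations are used in a similar way for lower bounds in
optimization \cite{CDHS20}, and the conditioning of a Haar matrix on one-sided
products is described in \cite[Theorem~3.1]{DEM26}.

\begin{theorem}\label{thm:kappa}
Let $1<K\le2$, and let $\ell\ge2$ be an integer. If $N\ge4\cdot8^\ell$ and
$\kappa\ge4\big(8\ell\,2^\ell/(K-1)\big)^\ell$, then
\[
T_\infty(N,K,\kappa)\ge2^\ell-1.
\]
\end{theorem}

\begin{proof}
Let $A$ be as in \eqref{eq:bidiag} with $m=4n^2$, $\eta=(K-1)/(8\ell n)$, and
independent Haar distributed $Q_i$. Since $2\ell\eta\le1$, we have
$(1+\eta)^{2\ell}-1\le4\ell\eta=(K-1)/\sqrt m$. By Lemma~\ref{lem:bidiag}, $A$
is $K$-sectorial and $\|A^{-1}\|_\infty\le2\eta^{-\ell}$. Also
$\|A\|_\infty\le1+\eta\sqrt m\le2$. Thus
$\frac12\diag(A,I_{N-nm})\in\Sec_\infty(N,K,\kappa)$, and it suffices to
consider the system $Ax=e_1$.

Put $y_1=e_1\in\C^m$ and $y_i=Q_iy_{i-1}$. By \eqref{eq:legendre}, the solution
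has the blocks $x_i=\eta^{\omega(i)-1}y_i$. In particular, $x_n=y_n$ and
$\|x\|_\infty\le1$, so \eqref{eq:task} implies that
\begin{equation}\label{eq:last}
\|\widehat x_n-y_n\|_2\le\sqrt m\,\kappa^{-2}\le1/2.
\end{equation}
We show that a deterministic algorithm with $n-2$ products achieves
\eqref{eq:last} with probability at most $2/9$. Averaging over the random
choices of a randomized algorithm then proves the theorem.

A product with $A$ or $A^*$ can be evaluated from one product with each $Q_i$ or
with each $Q_i^*$. We reveal these products to the algorithm, and denote by
$\mathcal F_r$ the history after $r$ steps. At that time $Q_i$ is known on a
subspace $\mathcal V_i^r$, where a product $Q_i^*w$ reveals $Q_i$ on the span of
$Q_i^*w$. We may assume that each new vector is a unit vector orthogonal to
$\mathcal V_i^r$ (for a product with $Q_i$) or to $Q_i\mathcal V_i^r$ (for a
product with $Q_i^*$). Hence $\dim\mathcal V_i^r=r$.

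Conditionally on $\mathcal F_r$, the $Q_i$ are independent, and $Q_i$ maps
$(\mathcal V_i^r)^\perp$ onto $(Q_i\mathcal V_i^r)^\perp$ by a Haar distributed
isometry. This follows by induction. Given $\mathcal F_r$, the next step
reveals, separately for each $i$, the image of a fixed unit vector under this
isometry or its inverse. By unitary invariance, the restriction to the remaining
orthogonal complements is again Haar distributed.

Let $P_{\mathcal W}$ denote the orthogonal projection onto a subspace
$\mathcal W$, and put $\alpha_i^r=\E\|P_{\mathcal V_i^r}y_{i-1}\|_2^2$ for
$2\le i\le n$. Suppose that $\mathcal W$ has dimension at most $w$ and is
determined by $\mathcal F_r$ and $Q_{i+1},\dots,Q_n$. Condition on
$\mathcal F_r$ and on all $Q_u$ with $u\ne i$. Then $\mathcal W$ is fixed, and
\[
y_i=Q_iP_{\mathcal V_i^r}y_{i-1}+z,
\]
where the first term is fixed, and $z$ is uniformly distributed on a centered
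sphere of radius at most one in a subspace of dimension $m-r$. Since $z$ has
mean zero, we obtain
\begin{equation}\label{eq:step}
\E\|P_{\mathcal W}y_i\|_2^2\le\alpha_i^r+\frac w{m-r}.
\end{equation}
The subspace $\mathcal V_{i+1}^{r+1}$ is determined by $\mathcal F_r$ and
$Q_{i+1}$. Hence $\alpha_{i+1}^{r+1}\le\alpha_i^r+(r+1)/(m-r)$. We iterate this
inequality, starting from $\alpha_2^0=0$, and then apply \eqref{eq:step} with
$i=n$, $r=n-2$ and $\mathcal W=\operatorname{span}\{\widehat x_n\}$. This gives
\[
\E\|P_{\mathcal W}y_n\|_2^2\le\frac{(n-1)(n-2)/2+1}{m-n}\le\frac16.
\]
Since \eqref{eq:last} implies $\|P_{\mathcal W}y_n\|_2^2\ge3/4$, Markov's
inequality bounds its probability by $2/9$.
\end{proof}

For the dependence on $N$ and $K$ we embed a general positive definite system.
Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW20} used Wishart matrices
to show that such a system of order $d$ requires on the order of $d$ products,
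up to logarithmic factors; see \cite{SWYZ19} for related bounds on rank testing.
The next lemma is a variant of their result, with a short proof that uses the
same matrices.

\begin{lemma}\label{lem:wishart}
Let $d\ge2$. Suppose that for every Hermitian $W\in\C^{d\times d}$ with
eigenvalues in $[10^{-4}d^{-3},1]$, an algorithm finds with probability at least
$2/3$ a vector $\widehat y$ with $\|W\widehat y-e_1\|_2\le1/(10\sqrt d)$. Then
it needs more than $d/2-1$ products with $W$.
\end{lemma}

\begin{proof}
Suppose not. With one further product we evaluate the residual, and we
\emph{accept} if it satisfies the stated bound. We may assume that this test
uses exactly $r=\lfloor d/2\rfloor$ products, with orthonormal vectors. For
$a\in\{d-1,d\}$ let $\pi_a$ be the probability of accepting $W=GG^*/(100d^2)$,
where $G\in\C^{d\times a}$ has independent standard complex Gaussian entries.

For $a=d$, the smallest eigenvalue of $GG^*$ exceeds $u$ with probability
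$e^{-du}$ \cite{Ede88}, and the trace of $GG^*$ has expectation $d^2$. Thus $W$
satisfies the assumption with probability at least $0.98$, and $\pi_d>1/2$. For
$a=d-1$, the null space of $W$ is a uniformly distributed line. If the unit
vector $z$ spans it, then every residual has norm at least $|z_1|$. Since
$|z_1|^2\le u$ has probability $1-(1-u)^{d-1}\le du$, we get
$\pi_{d-1}\le1/100$.

By unitary invariance, in an orthonormal basis that starts with the first vector
used by the test, we have
\[
GG^*=\begin{bmatrix}\gamma_1&\sqrt{\gamma_1}\,w^*\\
\sqrt{\gamma_1}\,w&ww^*+G_1G_1^*\end{bmatrix}.
\]
Here $\gamma_1$ has the gamma distribution of shape $a$, both $w\in\C^{d-1}$ and
$G_1\in\C^{(d-1)\times(a-1)}$ are standard Gaussian, and the three are
independent. The first product reveals $\gamma_1$ and $w$, and the later ones
amount to products with $G_1G_1^*$. Repeating the argument shows that the
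outcome of the test is a function, the same for both values of $a$, of
independent gamma variables $\gamma_i$ of shape $a-i+1$, $i=1,\dots,r$, and of
further independent variables whose distribution does not depend on $a$.

The density of the joint distribution for $a=d$ with respect to that for $a=d-1$
is $\prod_{i=1}^r\gamma_i/(d-i)$. For $a=d-1$ its second moment is
\[
\prod_{i=1}^r\frac{d-i+1}{d-i}=\frac d{d-r}\le2.
\]
The Cauchy--Schwarz inequality gives $\pi_d\le\sqrt{2\pi_{d-1}}<1/2$, which is a
contradiction.
\end{proof}

\begin{theorem}\label{thm:NK}
The following lower bounds hold.
\begin{itemize}
\item[(a)] If $K\ge5$, $N\ge K^2$ and $\kappa\ge80K^8$, then
$T_\infty(N,K,\kappa)\ge K^2/16$.
\item[(b)] If $2\le p<\infty$, $K\ge64\sqrt p$, $\kappa\ge N^{7/p}$, and $N$ is
sufficiently large depending on $p$, then $T_p(N,K,\kappa)\ge N^{2/p}/16$.
\end{itemize}
\end{theorem}

\begin{proof}
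Suppose that $U\in\C^{N\times d}$ and $V\in\C^{d\times N}$ satisfy $VU=I$ and
$\|U\|_{2\to p}\|V\|_{p\to2}\le\lambda$, so that $\lambda\ge1$. For $W$ as in
Lemma~\ref{lem:wishart} put $B=I+U(W-I)V$. Then $\|B\|_p\le2\lambda$, and
\[
(B+\sigma I)^{-1}=\frac1{1+\sigma}I
+U\Big((W+\sigma I)^{-1}-\frac1{1+\sigma}I\Big)V,\quad\text{for $\sigma\ge0$.}
\]
It follows that $B$ is $2\lambda$-sectorial and
$\|B^{-1}\|_p\le10^4\lambda d^3$. Hence $B/(2\lambda)\in\Sec_p(N,K,\kappa)$
provided that
\begin{equation}\label{eq:embed}
K\ge2\lambda\quad\text{and}\quad\kappa\ge2\cdot10^4\lambda^2d^3.
\end{equation}
A product with $B$ or $B^*$ requires one product with $W$. The solution of
$Bx=Ue_1$ is $x=UW^{-1}e_1$. If $\widehat x$ has relative error at most
$\kappa^{-2}$, then $\widehat y=V\widehat x$ satisfies
\[
\|W\widehat y-e_1\|_2\le\|V(\widehat x-x)\|_2
\le10^4\lambda d^3\kappa^{-2}\le\frac1{10\sqrt d}.
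\]
By Lemma~\ref{lem:wishart}, \eqref{eq:embed} therefore implies
$T_p(N,K,\kappa)>d/2-1$.

For (a), let $U$ consist of the first $d=\lfloor K^2/4\rfloor$ columns of the
identity, and take $V=U^T$ and $\lambda=\sqrt d$. Then \eqref{eq:embed} holds,
and $d/2-1\ge K^2/16$.

For (b) we use the classical construction of Euclidean subspaces of $\ell_p^N$;
cf.~\cite{FLM77}. Let $d=\lfloor N^{2/p}/4\rfloor$, and let $U$ be a real
standard Gaussian $N\times d$ matrix. Chevet's inequality in the form of Gordon
\cite{Gor85} states that, for the norm taken over real vectors,
\[
\E\|U\|_{2\to p}\le\sqrt d+\E\|Ue_1\|_p\le2\sqrt p\,N^{1/p}.
\]
The smallest singular value of $U$ is at least $\sqrt N-\sqrt d-u$ with
probability at least $1-e^{-u^2/2}$ \cite[Theorem~II.13]{DavSza01}. For large
$N$ there is thus a matrix $U$ whose smallest singular value is at least
$\sqrt N/4$, and for which $\|U\|_{2\to p}\le8\sqrt p\,N^{1/p}$. Here we have
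allowed a factor two for Markov's inequality and another for passing to complex
vectors. The pseudoinverse $V$ of $U$ satisfies
\[
\|V\|_{p\to2}\le N^{1/2-1/p}\|V\|_2\le4N^{-1/p}.
\]
We can therefore take $\lambda=32\sqrt p$. For large $N$, \eqref{eq:embed} holds
and $d/2-1\ge N^{2/p}/16$.
\end{proof}

Combining the upper and lower bounds gives the following description of the
complexity for polynomial condition numbers.

\begin{corollary}\label{cor:tight}
Let $\kappa=N^c$ with fixed $c>0$, and let $N\to\infty$.
\begin{itemize}
\item[(a)] For every fixed $K>1$,
\[
2^{(1-o(1))\sqrt{\log\kappa}}\le T_\infty(N,K,\kappa)
\le2^{(4+o(1))\sqrt{\log\kappa}}.
\]
\item[(b)] For fixed $2\le p<\infty$, $K\ge64\sqrt p$ and $c\ge7/p$, we have
$T_p(N,K,\kappa)=N^{2/p+o(1)}$.
\end{itemize}
\end{corollary}

\begin{proof}
The upper bounds follow from \eqref{eq:upper}, and the lower bound in (b) is
Theorem~\ref{thm:NK}(b). For the lower bound in (a) we may assume $K\le2$, since
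$T_\infty$ is nondecreasing in $K$. The condition on $\kappa$ in
Theorem~\ref{thm:kappa} reads
\[
\log\kappa\ge\ell^2+\ell\log\big(8\ell/(K-1)\big)+2.
\]
The largest such $\ell$ is $(1-o(1))\sqrt{\log\kappa}$, and it satisfies
$4\cdot8^\ell\le N$ for large $N$.
\end{proof}

Thus, in the $\infty$-norm, the dependence on $\kappa$ is smaller than every
positive power, but it is not polylogarithmic for any $K>1$. We have not
determined the constant between $1$ and $4$ in Corollary~\ref{cor:tight}(a), nor
the optimal power of $K$, which for $p=\infty$ lies between $2$ and $9$.
Theorem~\ref{thm:kappa} says nothing about $K=1$. Finally, the lower bounds
concern access through products only. They do not exclude a polylogarithmic
overhead in Corollary~\ref{cor:bdd} for algorithms that read the entries of $A$.

\end{document}
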